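# The Unavoidable Price of Fair Scoring: Exact Trade-offs for AUC- and ROC-based Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring function is usually audited by comparing AUCs or ROC curves across sensitive groups. We ask how much ranking accuracy such constraints must cost, however favourable the data distribution is. We answer exactly, for any number of groups and any combination of the AUC- and ROC-based constraints of Vogel, Bellet and Clémençon. The infimum of the ratio between the ranking error of a fair score and the Bayes ranking error is given by an explicit convex program that depends only on group sizes and base rates. The reason is that the group-wise errors of calibrated scores generate, up to closure, an ordered version of the completely positive cone.

We solve the program in the main cases. The ranking analogue of equalized odds has a phase transition: it is compatible with imperfect calibrated prediction if and only if every nonconstant classifier based on the group alone has $\sqrt{\mathrm{FPR}}+\sqrt{\mathrm{FNR}}>1$. Fairness at all thresholds multiplies the ranking error by at least an inverse squared Bhattacharyya coefficient, and this is sharp. For two groups we settle the whole five-parameter family of AUC constraints. For many groups, the price of a single constraint is NP-hard to approximate.

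## 1 INTRODUCTION

Lenders, hospitals and courts use risk scores to order people, often without fixing a decision threshold in advance. The fairness of such an ordering is measured by asking how often the negatives of one group outrank the positives of another (Beutel et al., 2019; Borkan et al., 2019; Kallus and Zhou, 2019). Vogel et al. (2021) showed that, for two groups, these criteria belong to a five-dimensional linear family. They added stronger constraints on ROC curves and proved generalization bounds for both kinds. They left open a theory of the trade-off between these constraints and ranking performance.

For other fairness notions, such a theory begins with the impossibility theorems of Kleinberg et al. (2017) and Chouldechova (2017). When base rates differ, an imperfect calibrated score cannot be balanced for both the positive and the negative class. One might expect the same for the ranking versions of balance. This is false.

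**Example 1 (Auditing a calibrated score).** Consider twelve people in two groups, with base rates $1/3$ and $2/3$.

| Score | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|
| Group 0 | 3 negatives | | 1 negative, 2 positives | |
| Group 1 | | 2 negatives, 1 positive | | 3 positives |

The score is calibrated in each group. Count ties as half an error. A random positive of either group is misranked against a random negative with probability $1/12$. So is a random negative of either group against a random positive. Both balance conditions hold.

Now change the base rates to $1/5$ and $4/5$. We will see that, whatever the features, every score satisfying the same two conditions makes at least 25% more ranking errors than the optimal score. The figure of 25% cannot be improved. The change of regime occurs at base rates $1/4$ and $3/4$.

**Contributions.** We determine this unavoidable price for all constraints of the family at once.

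- We identify a convex cone that describes, up to scale and closure, which group-wise AUCs a calibrated score can have. It also gives the sharp scale-invariant bound on the Bayes error in terms of the group-wise AUCs of an arbitrary score (Theorem 1).
- We deduce an exact formula for the price of every system of AUC constraints, with any number of groups (Theorem 2). We extend it to pointwise and functional ROC constraints (Theorem 3).
- We obtain closed forms, including the phase transition of Example 1 (Theorem 4) and the price of fairness at all thresholds (Corollary 2). We show that no efficient general formula exists unless P = NP (Proposition 1), and we work out the two-group case (Proposition 2).

**Outline.** Section 2 sets up the problem and discusses earlier work. Section 3 introduces the cone, Section 4 computes prices, and Section 5 treats two groups. Section 6 discusses the scope of the results. Proofs are in the supplementary material.

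## 2 BACKGROUND & RELATED WORK

Inequalities between vectors or matrices are entrywise. For a nonnegative vector or matrix, $|\cdot|$ is the sum of its entries. We write $v(A)=\sum_{z\in A}v_z$ and $W(S)=\sum_{(z,w)\in S}W_{zw}$.

### 2.1 Probabilistic Framework

Let $X$ be a feature, $Y\in\{-1,+1\}$ a label, and $Z\in\mathcal Z=\{0,\dots,K-1\}$ a group, with $K\ge2$. We fix the law of $(Y,Z)$ through
$$p=\mathbb P\{Y=+1\}\in(0,1),\qquad h_z=\mathbb P\{Z=z\mid Y=-1\}>0,\qquad g_z=\mathbb P\{Z=z\mid Y=+1\}>0 .$$
The base rates $\mathbb P\{Y=+1\mid Z=z\}$ are all equal if and only if $h=g$. Two measures of their disparity will appear:
$$B=\sum_z\sqrt{h_zg_z}\le1,\qquad c=\max_{z,w}\frac{g_zh_w}{h_zg_w}\ge1 .$$
The first is the Bhattacharyya coefficient. The second is the largest odds ratio between two groups.

A *score* $s$ is a measurable real function of $(X,Z)$. This covers scores that ignore $Z$, and also randomized scores, since noise can be included in $X$. An *instance* consists of a conditional law of $X$ given $(Y,Z)$, on any measurable space, together with a score. A score is *calibrated* if $\mathbb P\{Y=+1\mid s,Z\}=s$.

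### 2.2 Bipartite Ranking

For independent $S\sim F$ and $S'\sim F'$, let $\mathrm{AUC}_{F,F'}=\mathbb P\{S'>S\}+\frac12\mathbb P\{S'=S\}$. Let $H_s$ and $G_s$ be the distribution functions of the score among negatives and positives. Let $H_s^{(z)}$ and $G_s^{(z)}$ be their versions within group $z$.

The *ranking error* is $R(s)=1-\mathrm{AUC}_{H_s,G_s}$, and $s$ is *imperfect* if $R(s)>0$. The *Bayes error* $R^*$ is the minimum of $R$ over all scores. It is attained by $\eta=\mathbb P\{Y=+1\mid X,Z\}$, and
$$R^*=\frac{\mathbb E\,k(\eta,\eta')}{2p(1-p)},\qquad k(\eta,\eta')=\min\{\eta(1-\eta'),\ \eta'(1-\eta)\}, \tag{1}$$
where primes denote an independent copy (Clémençon et al., 2008).

### 2.3 Trade-offs in Classification and Risk Scoring

Kleinberg et al. (2017), Chouldechova (2017) and Pleiss et al. (2017) study conflicts of calibration or predictive parity with equality of mean scores or error rates. Elzayn and Goldin (2026) derive an identity linking miscalibration, imbalance and accuracy. Smola and Smola (2026) revisit the impossibility results through averages of the score. In the other direction, Reich and Vijaykumar (2021) show that a calibrated score can satisfy equalized odds (Hardt et al., 2016) at one threshold. The accuracy cost of fair classification is studied by Menon and Williamson (2018) and Zhong and Tandon (2024).

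Mean scores and error rates are linear in the law of the score. AUCs are bilinear and depend only on ranks. Example 1 shows that the conclusions change.

### 2.4 Fairness in Ranking

Define
$$E_{zw}(s)=1-\mathrm{AUC}_{H_s^{(z)},G_s^{(w)}},\qquad W_{zw}(s)=h_zg_wE_{zw}(s).$$
Thus $W_{zw}(s)$ is the part of the ranking error due to negatives of group $z$ outranking positives of group $w$, and $|W(s)|=R(s)$. Comparisons within a class are recorded by the antisymmetric matrices
$$C^H_{zw}(s)=\mathrm{AUC}_{H_s^{(z)},H_s^{(w)}}-\tfrac12,\qquad C^G_{zw}(s)=\mathrm{AUC}_{G_s^{(z)},G_s^{(w)}}-\tfrac12 .$$
We call $(C^H(s),C^G(s),W(s))$ the *audit* of $s$.

**AUC constraints.** Four constraints are standard (Beutel et al., 2019; Borkan et al., 2019; Kallus and Zhou, 2019).

- *Intra-group parity:* $E_{zz}$ does not depend on $z$.
- *Inter-group (xAUC) parity:* $E_{zw}=E_{wz}$ for all $z,w$.
- *BNSP parity* (background negative, subgroup positive): $\mathrm{AUC}_{H_s,G_s^{(w)}}$ does not depend on $w$. Equivalently, $W$ has column sums $|W|\,g$.
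- *BPSN parity* (background positive, subgroup negative): $\mathrm{AUC}_{H_s^{(z)},G_s}$ does not depend on $z$. Equivalently, $W$ has row sums $|W|\,h$.

We call the conjunction of the last two *marginal parity*. It is the ranking analogue of equalized odds.

**ROC constraints.** Let $\mathrm{ROC}_{F,F'}(\alpha)=1-F'\circ F^{-1}(1-\alpha)$. A *pointwise constraint* (Vogel et al., 2021) requires $\mathrm{ROC}_{F_s^{(z)},F_s^{(w)}}(\alpha)=\alpha$ for given $F\in\{H,G\}$, groups $z,w$, and $\alpha\in(0,1)$. The functional constraints are *$H$-parity*, meaning that all $H_s^{(z)}$ coincide, and *$G$-parity*, defined likewise. A score satisfying both is *ROC-fair*: all its thresholds satisfy equalized odds.

Algorithms for AUC constraints are given by Narasimhan et al. (2020), Cui et al. (2021) and Vogel et al. (2021). Yang et al. (2023) observe empirically that equalizing all the $E_{zw}$ is costly. Petersen et al. (2023) show by example that calibration is compatible with intra-group parity. We know of no published result that decides compatibility with calibration, or gives the sharp unavoidable cost, for general constraints of this family.

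## 3 FROM GROUP-WISE AUCS TO A CONVEX CONE

### 3.1 Fairness Requirements and Their Price

A ROC-fair score has audit $R(s)\cdot(0,0,hg^\top)$, and any fairness constraint should accept it.

**Definition 1.** A *requirement* $\mathfrak F$ is a finite system of homogeneous linear equations and weak inequalities in $(C^H,C^G,W)$ that is satisfied by $(0,0,hg^\top)$. Its *unavoidable price* is
$$\kappa(\mathfrak F)=\inf\frac{R(s)}{R^*},$$
taken over all instances with $R^*>0$ whose score satisfies $\mathfrak F$. The price of a condition involving ROC constraints is defined in the same way.

So $\kappa(\mathfrak F)$ is the largest constant such that
$$1-\mathrm{AUC}_{H_s,G_s}\ \ge\ \kappa(\mathfrak F)\,R^*$$
for every feature distribution and every fair score.

For $K=2$, the equations allowed by Definition 1 are exactly the family of Vogel et al. (2021). By bilinearity, the definition covers AUCs of unions of groups, and hence overlapping subgroups. Inequalities allow tolerances such as $E_{zw}\le\frac54E_{wz}$.

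### 3.2 The Ranking Cone

For a total order $\succ$ on $\mathcal Z$ and $v\in\mathbb R_+^K$, define
$$T_\succ(v)_{zw}=\begin{cases}v_zv_w&\text{if }z\succ w,\\ v_z^2/2&\text{if }z=w,\\ 0&\text{otherwise.}\end{cases}$$
This is the error matrix of a population in which everyone has the same risk and the groups are ranked one above another.

**Definition 2.** The *ranking cone* $\mathcal K$ is the set of finite sums of matrices $T_\succ(v)$. For $W\ge0$, let
$$\Psi(W)=\max\{|W^*|:\ W^*\in\mathcal K,\ W^*\le W\}.$$

The cone $\mathcal K$ is closed and convex, has nonempty interior, and does not depend on $h$ or $g$. Since $T_\succ(v)+T_\succ(v)^\top=vv^\top$, its symmetrization is the cone of completely positive matrices (Berman and Shaked-Monderer, 2003).

**Theorem 1.**

1. *Every instance satisfies $R^*\le\Psi(W(s))$. If $s$ is calibrated, then $W(s)\in\mathcal K$.*
2. *Let $W$ have positive entries, let $C^H,C^G$ be antisymmetric, and let $\gamma\in(0,1)$. There are $\tau>0$ and an instance with finite feature space whose audit is exactly $\tau\,(C^H,C^G,W)$ and for which $R^*\ge(1-\gamma)\,\Psi(\tau W)$. Both $s$ and $\eta$ depend on $X$ only.*
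3. *If $W$ lies in the interior of $\mathcal K$, this instance can be chosen with $s=\eta$. The score is then calibrated and Bayes-optimal.*

Theorem 1 identifies all the homogeneous linear inequalities that calibration imposes on an audit. They cannot involve $C^H$ or $C^G$. The inequality $\sum_{z,w} A_{zw}W_{zw}(s)\ge0$ holds for all calibrated scores if and only if, for every order $\succ$, the quadratic form $v\mapsto\sum_{z,w} A_{zw}T_\succ(v)_{zw}$ is nonnegative on $\mathbb R_+^K$.

Part 1 rests on a factorization of the kernel $k$ into nonnegative functions. This kernel is the Brownian bridge covariance, whose positive definiteness is familiar from energy statistics (Székely and Rizzo, 2013). The difficulty in parts 2 and 3 is that audits do not add when populations are merged, because members of different populations get compared. We place the populations at widely separated odds, which makes the errors between them negligible. A fixed-point argument then removes the residual error, so that equality constraints hold exactly.

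We will often use the following property of $\mathcal K$.

**Lemma 1.** *For $W^*\in\mathcal K$ and any partition $A_1,\dots,A_r$ of $\mathcal Z$,*
$$\sqrt{|W^*|}\le\sum_i\sqrt{W^*(A_i\times A_i)} .$$

Read as a statement about areas above ROC curves, this is a planar form of the reversed Brunn–Minkowski inequality of Khovanskii and Timorin (2014).

## 4 THE PRICE OF AUC AND ROC FAIRNESS CONSTRAINTS

### 4.1 The Price of AUC-based Constraints

Let $V_{\mathfrak F}$ be the set of $W\ge0$ such that $(C^H,C^G,W)$ satisfies $\mathfrak F$ for some antisymmetric $C^H,C^G$. It is a polyhedral cone containing $hg^\top$.

**Theorem 2.** *For every requirement $\mathfrak F$,*
$$\boxed{\ \frac1{\kappa(\mathfrak F)}=\max\big\{|W^*|:\ W^*\in\mathcal K,\ \ W\in V_{\mathfrak F},\ \ W^*\le W,\ \ |W|=1\big\}.\ } \tag{2}$$

An optimization over all distributions and scores, with nonconvex constraints, thus becomes a convex program in $2K^2$ variables. The same program governs compatibility with calibration.

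**Corollary 1.** *We have $\kappa(\mathfrak F)>1$ if and only if $V_{\mathfrak F}\cap\mathcal K=\{0\}$. Every score with values in $[0,1]$ that satisfies $\mathfrak F$ obeys*
$$\mathbb E\big|\mathbb P\{Y=+1\mid s,Z\}-s\big|\ \ge\ p(1-p)\Big(1-\frac1{\kappa(\mathfrak F)}\Big)R(s).$$
*In particular, no imperfect calibrated score satisfies $\mathfrak F$ when $\kappa(\mathfrak F)>1$. If $V_{\mathfrak F}$ meets the interior of $\mathcal K$, then for some distribution an imperfect, calibrated, Bayes-optimal score satisfies $\mathfrak F$ exactly.*

### 4.2 The Price of ROC-based Constraints

$H$-parity implies $C^H=0$ and $E_{zw}=E_{ww}$ for all $z,w$. Likewise, $G$-parity implies $C^G=0$ and $E_{zw}=E_{zz}$. We call these their *linear consequences*.

**Theorem 3.** *Let $\mathfrak F$ be a requirement.*

1. *Adding $H$-parity, $G$-parity or both to $\mathfrak F$ gives the same unavoidable price as adding their linear consequences.*
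2. *With or without these functional constraints, adding finitely many pointwise constraints does not change the unavoidable price.*

Hence (2) gives the price of every combination of the constraints in Section 2.4.

### 4.3 Closed Forms

**Theorem 4 (Phase transition for marginal parity).** *For any number of groups, the unavoidable price of marginal parity is*
$$\kappa=\max_{A\subseteq\mathcal Z}\Big(\sqrt{h(A)}+\sqrt{g(A^c)}\Big)^{-2}. \tag{3}$$
*There is an instance with an imperfect calibrated score satisfying marginal parity if and only if*
$$\sqrt{h(A)}+\sqrt{g(A^c)}>1\quad\text{for every nonempty proper subset }A\subset\mathcal Z. \tag{4}$$
*Condition (4) holds whenever $c<9$, and can fail when $c=9$.*

The numbers $h(A)$ and $g(A^c)$ are the false positive and false negative rates of the classifier that accepts exactly the groups in $A$. Marginal parity therefore conflicts with calibration only when the group alone is a strong predictor of the label.

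With $m=(h+g)/2$, the non-strict form of (4) reads $h(A)\ge m(A)^2$. This is Border's (1991) feasibility condition for auctions with two symmetric bidders. Our proof of (3) uses a separation argument in the spirit of that literature (Hart and Reny, 2015).

**Corollary 2 (Fairness at all thresholds).** *The unavoidable price of ROC-fairness is $B^{-2}$. The weaker requirement that every within-group AUC be at least the overall AUC has the same price. Every requirement satisfies $1\le\kappa(\mathfrak F)\le B^{-2}$.*

When base rates differ, fairness at one threshold can be free. Fairness at all thresholds is never free, unless $R^*=0$.

**Remark 1.** The factor $B^{-2}$ is relevant at ordinary accuracies. For every $e\in(0,1/(2\sqrt c)]$ there is an instance with $E_{zw}(s)=e$ for all $z,w$ and $R(s)=B^{-2}R^*$ exactly (Appendix B.3). For $c=4$, this covers every AUC in $[0.75,1)$.

**Remark 2.** Part 2 of Theorem 3 uses scores whose errors occur outside the range of constrained quantiles. A grid that is fine compared with the error does carry a cost. Suppose the score distributions are continuous, and the pointwise constraints hold for both labels and all pairs of groups on a grid of mesh $\delta$ in $[0,1]$. By monotonicity, the group-wise distribution functions of each class differ by at most $\delta$. So $E_{zz}\le R(s)+2\delta$, and Theorem 1 with Lemma 1 gives $R(s)\ge B^{-2}R^*-2\delta$.

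### 4.4 Computational Aspects

Each $T_\succ(v)$ is a linear function of $vv^\top$, so $\mathcal K$ is a sum of $K!$ linear images of the completely positive cone. For $K\le4$, that cone consists of the positive semidefinite matrices with nonnegative entries (Maxfield and Minc, 1962). Program (2) is then a semidefinite program.

For large $K$, a single constraint can encode a hard problem. Take a graph on $\mathcal Z$. Let $S$ be the set of pairs $(z,w)$ that are equal or adjacent, and let $\sigma=\sum_{(z,w)\in S}h_zg_w$. The requirement $W(S)=\sigma|W|$ says that pairs from equal or adjacent groups are misranked at the overall rate.

**Proposition 1.** *This requirement has price $\max\{1,1/(\iota\sigma)\}$, where $\iota$ is the independence number of the graph. Consequently, for every $\epsilon>0$, it is NP-hard to approximate the price of one AUC equation within a factor $K^{1-\epsilon}$.*

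## 5 THE CASE OF TWO GROUPS

Let $K=2$ and let group 1 have the higher base rate, so that $c=h_0g_1/(h_1g_0)$. The constraints of Vogel et al. (2021) are $\sum_{l=1}^5\Gamma_lC_l=0$, where
$$(C_1,\dots,C_5)=\big(C^H_{01},\ -C^G_{01},\ E_{01}-E_{00},\ E_{10}-E_{01},\ E_{11}-E_{10}\big).$$

**Proposition 2.** *For two groups,*
$$\mathcal K=\big\{W\ge0:\ W_{01}+W_{10}\le2\sqrt{W_{00}W_{11}}\big\},\qquad \Psi(W)=\min\Big\{|W|,\ \big(\sqrt{W_{00}}+\sqrt{W_{11}}\big)^2\Big\}.$$
*A single constraint $\Gamma$, normalized so that $\Gamma_5\ge0$, has price greater than 1 if and only if*
$$\Gamma_1=\Gamma_2=0,\qquad\Gamma_3<0<\Gamma_5,\qquad \Gamma_5-\sqrt{|\Gamma_3\Gamma_5|/c}\ <\ \Gamma_4\ <\ \Gamma_3+\sqrt{c\,|\Gamma_3\Gamma_5|}.$$
*The combinations of the four standard constraints have the prices in Table 1.*

**Table 1.** Unavoidable prices. Population I has group sizes $(1/3,2/3)$ and base rates $(0.11,0.31)$. Population II has equal group sizes and base rates $(0.05,0.5)$.

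| Constraints | Price | I | II |
|---|---|---|---|
| Any one; inter-group with any one other | $1$ | 1 | 1 |
| Intra-group and BNSP | $\max\{1,\ \max(h_0,h_1)/B^2\}$ | 1 | 1.01 |
| Intra-group and BPSN | $\max\{1,\ \max(g_0,g_1)/B^2\}$ | 1 | 1.41 |
| BNSP and BPSN | $\max\{1,\ (\sqrt{h_1}+\sqrt{g_0})^{-2}\}$ | 1 | 1.27 |
| Any three that are linearly independent | $B^{-2}$ | 1.08 | 1.55 |

No standard constraint has an unavoidable cost on its own. Yet whenever $c>1$, the family contains single constraints that do. An example is $\Gamma=(0,0,-1,\Gamma_4,1)$ with $1-c^{-1/2}<\Gamma_4<c^{1/2}-1$.

## 6 DISCUSSION

One convex cone determines the unavoidable price of every constraint in the AUC and ROC families. Given only group sizes and base rates, it tells us whether a proposed audit must reject the optimal score and how much accuracy passing it must cost.

The results have three limits. First, $R^*$ is the error of the best score that may use $Z$. It equals the error of the best score based on $X$ alone when $Y$ and $Z$ are independent given $X$, for instance when $Z$ is a feature. Some such condition is needed for a positive price against a group-blind benchmark. If $X$ is independent of $Z$ given $Y$, every group-blind score is ROC-fair.

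Second, $\kappa$ is the best constant valid for all distributions. A particular distribution may have a larger price, and we do not compute its optimal fair score.

Third, the general construction proving sharpness has AUC close to 1. Example 1 and Remark 1 show that this is not always necessary. The exact price of a general requirement at a prescribed Bayes AUC remains open.

---

# SUPPLEMENTARY MATERIAL

## A Proofs of the Properties of the Ranking Cone

### A.1 Preliminaries and Proof of Lemma 1

Let $e_z$ and $e_{zw}$ denote the unit vectors and unit matrices. For every $A\subseteq\mathcal Z$,
$$T_\succ(v)(A\times A)=v(A)^2/2. \tag{5}$$
The generators with $|v|=1$ therefore form a compact subset of the hyperplane $|W|=1/2$. Hence their conic hull $\mathcal K$ is closed.

The generators span $\mathbb R^{K\times K}$, because $T_\succ(e_z)=e_{zz}/2$ and, for $z\succ w$,
$$T_\succ(e_z+e_w)-T_\succ(e_z)-T_\succ(e_w)=e_{zw}.$$
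So $\mathcal K$ has nonempty interior. It also contains all nonnegative diagonal matrices.

To prove Lemma 1, write $W^*=\sum_jT_{\succ_j}(v^j)$. By (5), $\sqrt{2W^*(A\times A)}$ is the Euclidean norm of the vector $(v^j(A))_j$. This vector is additive in $A$, so the lemma is the triangle inequality. ∎

We also record another form of (1). If $a$ and $b$ are the densities of $(X,Z)$ given $Y=-1$ and $Y=+1$, with respect to a common measure, then
$$R^*=\tfrac12\iint\min\{a(\xi)b(\xi'),\ a(\xi')b(\xi)\}\,d\xi\,d\xi'. \tag{6}$$

### A.2 Proof of Theorem 1, Part 1

Let $\omega=\mathbb I\{s>s'\}+\frac12\mathbb I\{s=s'\}$ and $q=p(1-p)$. Then
$$W_{zw}(s)=q^{-1}\,\mathbb E\big[(1-\eta)\eta'\,\omega\,\mathbb I\{Z=z,Z'=w\}\big].$$
Define
$$W^*_{zw}=q^{-1}\,\mathbb E\big[k(\eta,\eta')\,\omega\,\mathbb I\{Z=z,Z'=w\}\big]. \tag{7}$$
Since $k(\eta,\eta')\le(1-\eta)\eta'$, we have $W^*\le W(s)$. Exchanging the two copies preserves $k$ and replaces $\omega$ by $1-\omega$. So $|W^*|=R^*$ by (1).

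It remains to show that $W^*\in\mathcal K$. For $t>0$ put $\phi_t(\eta)=(1-\eta)\,\mathbb I\{\eta>t(1-\eta)\}$. Then
$$k(\eta,\eta')=\int_0^\infty\phi_t(\eta)\phi_t(\eta')\,dt .$$
Indeed, both sides vanish if $\eta=1$ or $\eta'=1$. Otherwise both equal $(1-\eta)(1-\eta')$ times the smaller of the two odds.

Fix $t$ and let $v_z(t)=\mathbb E[\phi_t(\eta)\mathbb I\{Z=z\}]$. Draw independent variables $S_z$, $z\in\mathcal Z$, where $S_z$ has the law of $s$ under the probability measure with density $\phi_t(\eta)\mathbb I\{Z=z\}/v_z(t)$. Set $S_z=0$ if $v_z(t)=0$. Let $\succ$ order the groups according to the $S_z$, with ties broken uniformly at random. Then
$$\mathbb E\big[\phi_t(\eta)\phi_t(\eta')\,\omega\,\mathbb I\{Z=z,Z'=w\}\big]=\begin{cases}v_z(t)v_w(t)\,\mathbb P\{z\succ w\}&\text{if }z\ne w,\\ v_z(t)^2/2&\text{if }z=w.\end{cases}$$
This matrix is the expectation of $T_\succ(v(t))$, so it lies in $\mathcal K$. Its integral over $t$ is $qW^*$. As $\mathcal K$ is a closed convex cone, $W^*\in\mathcal K$. Thus $R^*\le\Psi(W(s))$.

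For later use, (5) gives
$$W^*(A\times A)=\frac1{2q}\int_0^\infty f_A(t)^2\,dt,\qquad f_A(t)=\mathbb E[\phi_t(\eta)\,\mathbb I\{Z\in A\}]. \tag{8}$$

If $s$ is calibrated, apply the argument with the feature $X$ replaced by $s$. The audit is unchanged, and now $\eta=s$. On $\{\omega>0\}$ we have $\eta\ge\eta'$, so $k(\eta,\eta')=(1-\eta)\eta'$. Hence $W(s)=W^*\in\mathcal K$. ∎

### A.3 Proof of Theorem 1, Parts 2 and 3

We first show that comparisons within a class can be adjusted freely near $1/2$. The device of treating one pair at a time goes back to McGarvey (1953).

**Lemma 2.** *For antisymmetric $\theta$ in a neighbourhood of 0, there are distributions $D_z^\theta$, $z\in\mathcal Z$, on a fixed set $\{1,\dots,n\}$, continuous in $\theta$, with $\mathrm{AUC}_{D^\theta_z,D^\theta_w}=\frac12+\theta_{zw}$.*

*Proof.* Take $N=\binom K2$ consecutive slots of five positions, one slot for each pair $z<w$. Every group puts mass $1/N$ in every slot. Within the slot of $(z,w)$, the conditional distributions are as follows.

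- Group $z$ is at positions 1 and 4 with probability $\frac12$ each.
- Group $w$ is at positions 1, 3 and 5 with probabilities $\frac12$, $\frac{1-u}2$ and $\frac u2$.
- All other groups are at position 2.

In this slot the AUC from $z$ to $w$ is $\frac38+\frac u4$, and every other pair of groups has AUC $\frac12$. Comparisons between different slots average to $\frac12$. Taking $u=\frac12+4N^2\theta_{zw}$ proves the lemma. ∎

We describe an instance by a finite list of *cells*, ordered from bottom to top. The feature is the cell and the score is its position. Cell $x$ has *negative masses* $\mathbb P\{X=x,Z=z\mid Y=-1\}$ and *positive masses* $\mathbb P\{X=x,Z=z\mid Y=+1\}$. Any nonnegative masses are allowed, provided that their totals for group $z$ are $h_z$ and $g_z$.

**Step 1: blocks.** We use two kinds of unnormalized lists.

- A *regular block* has one cell for each group, arranged by an order $\succ$. The cell of group $z$ has negative and positive mass $v_z$. Its error matrix is $T_\succ(v)$.
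- An *inversion block* has a cell of positive mass 1 from group $w$ and, above it, a cell of negative mass 1 from group $z$. Its error matrix is $e_{zw}$.

We choose blocks whose error matrices $M_1,\dots,M_m$ span $\mathbb R^{K\times K}$ and satisfy $W=\sum_jt_j^0M_j$ with all $t_j^0>0$.

For part 2, let $W^*$ attain $\Psi(W)$. Represent $(1-\gamma/2)W^*$ by regular blocks. The remainder $W-(1-\gamma/2)W^*\ge\gamma W/2$ has positive entries, and we represent it by all $K^2$ inversion blocks.

For part 3, take a finite spanning set of generators and subtract a small positive multiple of their sum from $W$. The result is still in $\mathcal K$, so regular blocks suffice.

In either case, choose an affine map $U\mapsto t(U)$ with $\sum_jt_j(U)M_j=U$ and $t(W)=t^0$. Let $\mathcal B$ be a closed ball of triples $(\theta^H,\theta^G,U)$, with $\theta^H,\theta^G$ antisymmetric, centred at $(0,0,W)$. Take it small enough that all $t_j(U)$ are positive and Lemma 2 applies to $4\theta^H$ and $4\theta^G$.

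**Step 2: separating the odds.** Let $\epsilon>0$ be small and $\tau=\epsilon^{2m+1}$. For each point of $\mathcal B$, build the following list from bottom to top.

1. A cell with no positive mass, holding all the negative mass not used elsewhere.
2. Cells $i=1,\dots,n$. Group $z$ has negative mass $\frac12h_zD_z^{4\theta^H}(i)$, and positive mass $i\tau^2$ times this.
3. Blocks $j=1,\dots,m$. In block $j$, negative masses are multiplied by $\sqrt{t_j(U)}\,\epsilon^{m+j}$. The positive mass of its $i$-th cell from the bottom is multiplied by $\sqrt{t_j(U)}\,\epsilon^{m+1-j}(1+\epsilon)^i$.
4. Cells $i=1,\dots,n$. Group $z$ has positive mass $\frac12g_zD_z^{4\theta^G}(i)$, and negative mass $\tau^2/i$ times this.
5. A cell with no negative mass, holding all the positive mass not used elsewhere.

All estimates below are uniform on $\mathcal B$ as $\epsilon\to0$. The masses in layers 1 and 5 are $h_z/2+O(\epsilon)$ and $g_z/2+O(\epsilon)$, so the list is a valid instance.

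Pairs inside block $j$ contribute $\tau\,(t_j(U)M_j+O(\epsilon))$ to $W(s)$. Negatives of block $j$ and positives of a lower block $j'$ contribute $O(\tau\epsilon^{j-j'})=O(\tau\epsilon)$. Every other misranked or tied pair involves a positive of layer 2 or a negative of layer 4, and these have total mass $O(\tau^2)$. Hence
$$W(s)/\tau=U+O(\epsilon).$$

Up to $O(\epsilon)$ in total variation, the negatives of group $z$ are an equal mixture of the bottom cell and $D_z^{4\theta^H}$. So $C^H(s)=\theta^H+O(\epsilon)$. Likewise $C^G(s)=\theta^G+O(\epsilon)$.

**Step 3: exactness.** The map
$$F_\epsilon(\theta^H,\theta^G,U)=(C^H(s),\ C^G(s),\ W(s)/\tau)$$
is continuous on $\mathcal B$ and converges uniformly to the identity. The target $y_\epsilon=(\tau C^H,\tau C^G,W)$ converges to the centre of $\mathcal B$. For small $\epsilon$, the map $x\mapsto x-F_\epsilon(x)+y_\epsilon$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. At this point the audit is exactly $\tau(C^H,C^G,W)$, and $U=W+O(\epsilon)$.

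**Step 4: Bayes error and calibration.** In (6), keep only the pairs lying in a common regular block. By (5),
$$R^*\ge\tau\sum_{j\ \mathrm{regular}}t_j(U)\,|M_j| .$$
In part 2, the right side is $\tau\big((1-\gamma/2)\Psi(W)+O(\epsilon)\big)$. Since $\Psi(W)>0$, this is at least $(1-\gamma)\Psi(\tau W)$ for small $\epsilon$.

In each cell, the ratio of positive to negative mass is the same for all groups present. So $\eta$ depends on $X$ only.

In part 3, the ratios in the five layers are
$$0,\qquad i\tau^2,\qquad\epsilon^{1-2j}(1+\epsilon)^i,\qquad i/\tau^2,\qquad\infty .$$
For small $\epsilon$ they increase strictly along the nonempty cells. So $\eta$ is a strictly increasing function of $s$, and replacing $s$ by $\eta$ preserves the audit. Then $R^*=\tau|W|=\Psi(\tau W)$. ∎

## B Proofs of the General Price Formulas

### B.1 Proof of Theorem 2

Let $\beta$ be the maximum in (2). It is attained, because the feasible set is compact. It is positive, as one sees by taking $W=hg^\top$ and $W^*$ its diagonal part.

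If $s$ satisfies $\mathfrak F$, then $W(s)\in V_{\mathfrak F}$. Part 1 of Theorem 1 gives $R^*\le\Psi(W(s))\le\beta R(s)$. So $\kappa(\mathfrak F)\ge1/\beta$.

Conversely, let $(W,W^*)$ attain $\beta$, and choose $C^H,C^G$ such that $(C^H,C^G,W)$ satisfies $\mathfrak F$. For $\gamma\in(0,1)$, the triple
$$(1-\gamma)(C^H,C^G,W)+\gamma\,(0,0,hg^\top)$$
also satisfies $\mathfrak F$. Its last component has positive entries, total mass 1, and $\Psi$-value at least $(1-\gamma)\beta$. Part 2 of Theorem 1 gives an instance whose audit is $\tau$ times this triple. Its score satisfies $\mathfrak F$ by homogeneity, with $R(s)=\tau$ and $R^*\ge(1-\gamma)^2\beta\tau$. Let $\gamma\to0$. ∎

### B.2 Proof of Corollary 1

The maximum in (2) equals 1 exactly when $W^*=W$ is feasible, that is, when $V_{\mathfrak F}\cap\mathcal K\ne\{0\}$. The last claim of the corollary is part 3 of Theorem 1.

For the inequality, replace $X$ by $s$, so that $\eta=\mathbb P\{Y=+1\mid s,Z\}$. We have $(1-\eta)\eta'-k(\eta,\eta')=(\eta'-\eta)_+$. On $\{\omega>0\}$ we have $s\ge s'$, so this is at most $|\eta-s|+|\eta'-s'|$. By symmetry,
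$$R(s)-R^*\le q^{-1}\,\mathbb E\big[(|\eta-s|+|\eta'-s'|)\,\omega\big]=q^{-1}\,\mathbb E|\eta-s| .$$
Combine this with $R^*\le R(s)/\kappa(\mathfrak F)$. ∎

### B.3 Proof of Theorem 3

Let $\mathfrak F'$ be $\mathfrak F$ together with the relevant linear consequences. The price with the functional constraints is at least $\kappa(\mathfrak F')$. We construct instances that match it.

**Case of $H$-parity.** Let $(W,W^*)$ attain (2) for $\mathfrak F'$, with $(0,C^G,W)$ satisfying $\mathfrak F'$. Then $W_{zw}=h_zW_{ww}/h_w$. Put $v_w=\sqrt{2W_{ww}}$ and
$$x_w=\lambda\epsilon v_w/h_w,\qquad y_w=\epsilon v_w/(\lambda g_w),$$
with $\lambda>0$ fixed and $\epsilon$ small enough that all these numbers are at most 1.

Let $s=X$. The negatives of every group are uniform on $[0,1]$, so $H$-parity holds. A fraction $y_w$ of the positives of group $w$ is uniform on $[1-x_w,1]$. The rest follow $D_w^\theta$, shifted to lie above 1.

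Then $E_{zw}(s)=x_wy_w/2$, so $W(s)=\epsilon^2W$. Moreover
$$C^G_{zw}(s)=(1-y_z)(1-y_w)\,\theta_{zw}+r_{zw},$$
where $r$ is antisymmetric, is $O(\epsilon)$, and does not depend on $\theta$. For small $\epsilon$ we can therefore choose $\theta$ so that $C^G(s)=\epsilon^2C^G$. The score then satisfies $\mathfrak F$.

On the set $\{1-x_Z\le X\le1\}$, the function $\eta$ is constant. This set has negative mass $\lambda\epsilon|v|$ and positive mass $\epsilon|v|/\lambda$. Elsewhere $\eta\in\{0,1\}$. By (6) and Lemma 1,
$$R^*=\frac{\epsilon^2|v|^2}{2}=\epsilon^2\Big(\sum_w\sqrt{W_{ww}}\Big)^2\ge\epsilon^2|W^*|=\frac{R(s)}{\kappa(\mathfrak F')} .$$

For Remark 1, use this construction with $W=hg^\top$, $\theta=0$ and $\epsilon^2=e$. Some $\lambda$ makes all $x_w,y_w\le1$ exactly when $2e\sqrt c\le1$.

**Case of $G$-parity.** Replace $(Y,s)$ by $(-Y,-s)$ and apply the previous case.

**Case of both.** Here $\mathfrak F'$ forces $W=|W|\,hg^\top$. Lemma 1 and Theorem 2 give $\kappa(\mathfrak F')\ge B^{-2}$.

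Let $X$ given $(Y,Z)$ have law $\mathcal N(\mu Y/\sqrt2,1)$, and let $s=X$. This score is ROC-fair, so it satisfies $\mathfrak F$. Its error is $R(s)=\Phi(-\mu)$, where $\Phi$ is the standard normal distribution function.

For each pair $(z,w)$, the integrand of (6) is the minimum of two bivariate Gaussian densities with identity covariance, weighted by $h_zg_w$ and $h_wg_z$. Their means are at distance $2\mu$. With $\ell_{zw}=\log\frac{h_zg_w}{h_wg_z}$, this gives
$$R^*=\sum_{z,w}h_zg_w\,\Phi\Big(-\mu-\frac{\ell_{zw}}{2\mu}\Big).$$
By the Gaussian tail estimate, $\Phi(-\mu-\ell/(2\mu))/\Phi(-\mu)\to \exp(-\ell/2)$ as $\mu\to\infty$. Therefore
$$\frac{R^*}{R(s)}\longrightarrow\sum_{z,w}\sqrt{h_zg_zh_wg_w}=B^2. \tag{9}$$
Both prices thus equal $B^{-2}$.

**Pointwise constraints.** Take any instance, and apply a strictly increasing transformation so that $s\in(0,1)$. With probability $\rho$, independently of $(X,Y,Z)$, keep the feature and the score. Otherwise use a new feature, distinct from the old ones and equal to its own score. It is uniform on $[-1,0]$ if $Y=-1$ and on $[1,2]$ if $Y=+1$.

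This multiplies the audit by $\rho^2$. By (6), it also multiplies $R^*$ by $\rho^2$. So it preserves $\mathfrak F$ and the ratio $R(s)/R^*$, and it clearly preserves $H$- and $G$-parity.

The new distribution functions of the negatives coincide on $[-1,0]$, where they rise continuously from 0 to $1-\rho$. Those of the positives coincide on $[1,2]$, where they rise continuously from $\rho$ to 1. Hence every pointwise constraint with $\alpha\in(\rho,1-\rho)$ holds. Take $\rho$ small enough. ∎

## C Proofs of the Closed Forms

### C.1 Proof of Theorem 4

For marginal parity, the matrices $W\in V_{\mathfrak F}$ with $|W|=1$ are the nonnegative matrices with row sums $h$ and column sums $g$. Put
$$\beta=\min_{A\subseteq\mathcal Z}\Big(\sqrt{h(A)}+\sqrt{g(A^c)}\Big)^2\in(0,1].$$

**The maximum in (2) is at most $\beta$.** A feasible $W^*$ has $W^*(A\times A)\le h(A)$ and $W^*(A^c\times A^c)\le g(A^c)$. Lemma 1 gives $|W^*|\le\beta$.

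**The value $\beta$ is attained.** We claim that some $M\in\mathcal K$ with $|M|=1$ has row sums $r(M)\le h/\beta$ and column sums $l(M)\le g/\beta$. The set of $M\in\mathcal K$ with $|M|=1$ is compact and convex. If the claim fails, strict separation gives $a,b\in\mathbb R_+^K$ with
$$\beta\,\big(a\cdot r(M)+b\cdot l(M)\big)>a\cdot h+b\cdot g\quad\text{for all such }M. \tag{10}$$

Let $\psi(x,y)=\min_z(a_zx+b_zy)$. Partition $[0,1]$ into intervals $I_z$, possibly empty, such that $z$ attains the minimum in $\psi(u,1-u)$ for $u\in I_z$. Let $v_z$ be the length of $I_z$, and let $z\succ w$ when $I_z$ lies to the right of $I_w$. The matrix $M=2T_\succ(v)$ has $|M|=1$ and
$$r(M)_z=\int_{I_z}2u\,du,\qquad l(M)_z=\int_{I_z}2(1-u)\,du .$$
Since $a_zh_z+b_zg_z\ge\psi(h_z,g_z)$, inequality (10) implies
$$2\beta\int_0^1\psi(u,1-u)\,du>\sum_z\psi(h_z,g_z). \tag{11}$$

The function $u\mapsto\psi(u,1-u)$ is nonnegative, concave and piecewise linear. By homogeneity, $\psi$ is therefore a nonnegative combination, on $\mathbb R_+^2$, of the functions
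$$x,\qquad y,\qquad\min\Big\{\frac xt,\frac y{1-t}\Big\}\quad(0<t<1).$$
For each of these, the left side of (11) equals $\beta$. For the first two, the right side is $1\ge\beta$. For the third, there is a set $A$ for which the right side equals
$$\frac{h(A)}t+\frac{g(A^c)}{1-t}\ \ge\ \Big(\sqrt{h(A)}+\sqrt{g(A^c)}\Big)^2\ \ge\ \beta,$$
by the Cauchy–Schwarz inequality. Both sides of (11) are linear in $\psi$, so (11) is false. This proves the claim.

Set $W^*=\beta M$. If $\beta=1$, take $W=W^*$. Otherwise take
$$W=W^*+\frac{(h-r(W^*))\,(g-l(W^*))^\top}{1-\beta}.$$
In both cases $W\ge W^*$, and $W$ has row sums $h$ and column sums $g$. This proves (3).

**Condition (4) is sufficient.** Fix $M^\circ$ in the interior of $\mathcal K$ with $|M^\circ|=1$. For small $\gamma>0$, the vectors
$$\frac{h-\gamma\,r(M^\circ)}{1-\gamma},\qquad\frac{g-\gamma\,l(M^\circ)}{1-\gamma}$$
are positive probability vectors that still satisfy (4). By the previous step with $\beta=1$, they are the row and column sums of some $M\in\mathcal K$. Then $(1-\gamma)M+\gamma M^\circ$ lies in $V_{\mathfrak F}$ and in the interior of $\mathcal K$. Apply Corollary 1.

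**Condition (4) is necessary.** Let $s$ be calibrated and satisfy marginal parity, with $R=R(s)>0$. Take $s$ as the feature, so that $W=W(s)$ is given by (7) and (8). Suppose (4) fails for $A$, and let $d=W(A\times A^c)$. Marginal parity gives
$$W(A\times A)=R\,h(A)-d,\qquad W(A^c\times A^c)=R\,g(A^c)-d .$$
By Lemma 1,
$$\sqrt R\le\sqrt{R\,h(A)-d}+\sqrt{R\,g(A^c)-d}\le\sqrt R .$$
So $d=0$ and both diagonal blocks have positive mass. By (8), equality holds in the $L^2$ triangle inequality for $f_A$ and $f_{A^c}$. Hence $f_{A^c}=\lambda f_A$ for some $\lambda>0$, almost everywhere and then everywhere by right-continuity.

The function $f_A$ determines the measure $\mathbb P\{s\in\cdot\,,Z\in A\}$ on $(0,1)$, and likewise for $A^c$. These two measures are therefore proportional, with factor $\lambda$. The kernel $k$ vanishes when either argument is 0 or 1, so (7) gives $d=\lambda\,W(A\times A)>0$. This is a contradiction.

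**The constant 9.** Suppose (4) fails for $A$. Then $h(A)\le u^2$ and $g(A^c)\le(1-u)^2$ for some $u\in(0,1)$. Consequently
$$c\ \ge\ \frac{g(A)\,h(A^c)}{h(A)\,g(A^c)}\ \ge\ \frac{(1-(1-u)^2)(1-u^2)}{u^2(1-u)^2}=1+\frac2{u(1-u)}\ \ge\ 9 .$$
For $h=(\frac34,\frac14)$ and $g=(\frac14,\frac34)$, we have $c=9$ and (4) fails for $A=\{1\}$. ∎

### C.2 Proof of Corollary 2

The condition on within-group AUCs reads $W_{zz}\le h_zg_z|W|$ for all $z$. Part 1 of Theorem 1 and Lemma 1 then give
$$R^*\le\Big(\sum_z\sqrt{W_{zz}(s)}\Big)^2\le B^2R(s).$$
ROC-fair scores satisfy this and every other requirement. The matching upper bounds follow from (9). ∎

### C.3 Proof of Proposition 1

The theorem of Motzkin and Straus (1965) states that the minimum of $\sum_{(z,w)\in S}v_zv_w$ over probability vectors $v$ is $1/\iota$. Since $S$ is symmetric, $T_\succ(v)(S)=\frac12\sum_{(z,w)\in S}v_zv_w$. Hence $|W^*|\le\iota\,W^*(S)$ on $\mathcal K$, and the maximum in (2) is at most $\min\{1,\iota\sigma\}$.

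Let $M=2T_\succ(v)$, with $v$ uniform on a largest independent set. Then $|M|=1$ and $M(S)=1/\iota$.

- If $\iota\sigma\ge1$, some convex combination of $M$ and $e_{00}$ has mass $\sigma$ on $S$. Take it as both $W$ and $W^*$.
- If $\iota\sigma<1$, there is a pair $(z,w)\notin S$. Take $W^*=\iota\sigma M$ and $W=W^*+(1-\iota\sigma)e_{zw}$.

This proves the formula.

Now take any graph that is not complete, and two distinct non-adjacent vertices. Let $h$ put mass $1-1/(2K)$ on the first, and let $g$ put that mass on the second. Spread the remaining mass uniformly. Then $\sigma\le1/K$, so $\kappa=1/(\iota\sigma)$, and $\sigma$ is computable in polynomial time. Approximating $\kappa$ therefore approximates $\iota$. Doing so within $K^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman, 2007). ∎

### C.4 Proof of Proposition 2

**The cone.** Lemma 1 gives $W_{01}+W_{10}\le2\sqrt{W_{00}W_{11}}$ on $\mathcal K$. Conversely, put $v_z=\sqrt{2W_{zz}}$. Any $W\ge0$ satisfying this inequality is a convex combination of its diagonal part and the two matrices $T_\succ(v)$.

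The upper bound on $\Psi$ follows from Lemma 1. It is attained by keeping the diagonal of $W$ and, if necessary, shrinking the other two entries until the inequality holds.

**One constraint.** If $(\Gamma_1,\Gamma_2)\ne0$, then $V_{\mathfrak F}$ contains every $W\ge0$, and the price is 1. Otherwise the constraint is $\sum A_{zw}W_{zw}=0$ with
$$A_{00}=\frac{-\Gamma_3}{h_0g_0},\qquad A_{01}=\frac{\Gamma_3-\Gamma_4}{h_0g_1},\qquad A_{10}=\frac{\Gamma_4-\Gamma_5}{h_1g_0},\qquad A_{11}=\frac{\Gamma_5}{h_1g_1}.$$
By Corollary 1, the price exceeds 1 exactly when this linear form has no zero on the convex set $\mathcal K\setminus\{0\}$. As $A_{11}\ge0$, this means that it is positive on all nonzero generators. That holds if and only if
$$A_{00}>0,\qquad A_{11}>0,\qquad\min\{A_{01},A_{10}\}>-\sqrt{A_{00}A_{11}} .$$
Substituting the values of $A$ gives the stated condition.

**Table 1.** Every system in the first row is satisfied by a diagonal matrix with positive diagonal, which lies in $\mathcal K$.

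Under intra-group and BNSP parity with $|W|=1$, we have $W_{zz}=e\,h_zg_z$ for some $e\ge0$. The column sums $g$ then determine the other two entries. These are nonnegative exactly when $e\le1/\max(h_0,h_1)$. Since $\Psi(W)=\min\{1,eB^2\}$, the second row follows. The third row is symmetric.

The fourth row is (3), because $h_1\le g_1$ and $g_0\le h_0$.

Finally, three independent equations leave only the ray through $hg^\top$, and $\Psi(hg^\top)=B^2$. Any other combination of the four constraints reduces to an earlier row. ∎
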